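# Bandits with Switching Costs: Nearly Tight Lower Bounds on the Size of Linear Programming Formulations

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The discounted multi-armed bandit problem with switching costs, with $N$ projects of $n$ states each, can be written as a linear program with $N^2n^N$ variables. We show that this formulation can hardly be shortened, even when every switch costs the same amount. For every discount factor, every $N\ge2$ and every $n\ge36N^2$, we construct projects for which any exact linear program whose constraints do not depend on the rewards needs at least $(n/(2400N^8\ln^2n))^N$ inequalities. For fixed $N$ this is tight up to a polylogarithmic factor, and no complexity assumption is used. With one additional remote site and metric costs, the same size is needed to bound the optimal reward within any finite factor. We also study the relaxations built from marginals on $k$ sites. For equal switching costs, nonnegative rewards, a fixed discount factor and $N/2\le k\le N-3$, their worst relative error is of order $1-k/N$. For costs in $\{1,2\}$, it is unbounded for every $k\le N-3$.**

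## I. Introduction

In the multi-armed bandit (MAB) problem, a server chooses at each period one of $N$ projects, or sites. The chosen site pays a reward and changes state, while the others stay frozen. An index policy maximizes the expected discounted reward [2]. This is no longer true when changing sites has a cost, even a constant one [3]. The resulting model is the multi-armed bandit problem with switching costs (MABSC).

Le Ny and Feron [1] study this problem and its restless extension by linear programming. Their exact formulation has $N^2n^N$ variables when each site has $n$ states. They relax it by keeping only the one-site marginals of the occupation measure, and point out that marginals on several sites give tighter bounds, as in the hierarchy of Bertsimas and Niño-Mora [4]. On the strength of an NP-hardness proof, they expect that their polynomially many variables cannot give an exact formulation. The same expectation appears in [5].

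This paper asks how much can be gained from a better linear program. We allow any variables and any constraints, provided that, as in [1], the rewards enter only through the objective. Put
$$\Lambda(N,n)=\left(\frac{n}{2400\,N^8\ln^2 n}\right)^N .$$
For $n\ge36N^2$, we show that exactness can require $\Lambda(N,n)$ inequalities, with all switching costs equal. The exponent $N$ of the exact formulation is therefore optimal, already for two sites. If the starting site is remote from the others, $\Lambda(N-1,n)$ inequalities can be needed for any finite ratio to the optimum. Since the MABSC is a special case of the restless model of [1], the bounds apply to that model too.

The earlier negative results that we know for these bandit models are conditional. They include the NP-hardness theorem of [1], which uses unequal distances, and the PSPACE-hardness of restless bandits [6]. Conditional obstacles to linear descriptions of marginals also appear in auction theory [7]. Unconditional bounds are known for the traveling salesman polytope [9], [10], which is related to the reduction in [1]. That polytope has formulations of size $2^{O(N)}$, however, and its difficulty comes from the distances, so it says nothing about equal costs or the dependence on $n$. On the positive side, [11] and [12] give constant-factor approximations with metric switching costs, for budgeted and cost-minimization objectives that differ from ours.

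Our counting argument uses known tools: the factorization method of Yannakakis [8], the matrix $(|A\cap B|-1)^2$ used in [9], and sunflowers in the manner of Razborov [13]. Related bounds for such matrices follow from the lifting theorems of [14]. The main new step is to realize this matrix as the losses of policies in a bandit problem, while wasting almost none of the joint state space.

Section II defines the relaxations. Section III proves the size bounds. Section IV estimates the error of the marginal relaxations.

## II. Linear Programming Formulations of the MABSC

### A. The Exact Formulation and Its Marginals

Site $i\in[N]=\{1,\dots,N\}$ is a Markov chain on a finite set $S_i$, with rewards $r_i(x_i)$. The initial states are independent, with joint law $\nu$, and all states are observed. The server starts at site 1.

At each period $t=0,1,\dots$, the server moves from its position $s$ to a site $a$ and earns the *net reward* $r_a(x_a)-c_{sa}$, where $c_{ss}=0$. Site $a$ alone then makes a transition. By *unit costs* we mean $c_{sa}=1$ for all $s\ne a$. For a discount factor $\alpha\in(0,1)$, let $R(r,u)$ be the expected discounted net reward of policy $u$, and let $Z^*(r)=\max_uR(r,u)$. We omit the normalizing factor $1-\alpha$ used in [1].

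The *relaxation of order $k$* has variables $\rho^T(x_T,s,a)\ge0$ for all $T\subseteq[N]$ with $|T|\le k$. They satisfy
$$\sum_a\rho^T(x_T,s,a)-\alpha\sum_{x'_T,s'}\rho^T(x'_T,s',s)\,P^s_T(x'_T,x_T)=\nu_T(x_T)\,1_{\{s=1\}},\tag{1}$$
where $P_T^s$ is the transition matrix of the sites in $T$ when site $s$ is visited. In addition, $\rho^{T'}$ must be the marginal of $\rho^T$ whenever $T'\subseteq T$. The bound $Z^k$ is the maximum of $\sum_iR_i$, where
$$R_i=\sum_{x_i,s}\big(r_i(x_i)-c_{si}\big)\,\rho^{\{i\}}(x_i,s,i).\tag{2}$$

For $k=1$ this is the relaxation of [1]. For a single set $T$, the nonnegative solutions of (1) are the occupation measures of the stationary randomized policies of the decision process with state $(x_T,s)$ [15]. Taking only $T=[N]$ thus gives the exact formulation.

### B. General Relaxations

A *system* consists of all the data except the rewards. The *performance vector* $y$ of a policy lists the expected discounted number $y_{i,x_i}$ of visits to each site in each state, and the expected discounted switching cost $y_0$. The reward of the policy is
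$$f_r(y)=\sum_{i,x_i}r_i(x_i)\,y_{i,x_i}-y_0 .$$

A *relaxation* of a system is a polyhedron $Q$, of any dimension, together with an affine map $w\mapsto y(w)$ such that $y(Q)$ contains every performance vector. It provides the bound
$$Z_Q(r)=\sup_{w\in Q}f_r(y(w))\ \ge\ Z^*(r).$$
Its *size* is the number of inequalities defining $Q$. Equations are not counted, and $Q$ may depend on the system in any way. All the programs of Section II-A are relaxations in this sense. The exact formulation has size $N^2\prod_i|S_i|$.

We call $r$ *admissible* if its values lie in $[0,2]$ and it is deteriorating, that is, no transition increases the reward of a site. Without switching costs, the greedy policy is optimal for such rewards [2].

## III. Size of Linear Programming Relaxations

### A. A Counting Argument

We use the sunflower lemma of Erdős and Rado [16]: among more than $m!(t-1)^m$ distinct sets of size $m$, there are $t$ whose pairwise intersections all equal the same set. This set is the *core* of the sunflower. The remaining parts of the $t$ sets are its *petals*. For $t\ge2$ they are disjoint and nonempty.

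*Lemma 1:* Let $J\ge2$, $n\ge36J^2$, $q=\lfloor\sqrt n/(3J)\rfloor$ and $m=2J$. Let $\mathcal B$ be a family of $q^m$ distinct subsets of size $m$ of a finite set $\Omega$. Suppose that a system has reward vectors $r^A$ for $A\subseteq\Omega$, and policies $u_B$ for $B\in\mathcal B$, such that
$$Z^*(r^A)-R(r^A,u_B)=\beta_A\,(|A\cap B|-1)^2,\qquad\beta_A>0.\tag{3}$$
Then every relaxation with $Z_Q(r^A)=Z^*(r^A)$ for all $A$ has size at least $\Lambda(J,n)$.

*Proof:* Write the inequalities of $Q$ as $\sigma_j(w)\ge0$, $j=1,\dots,E$. Choose $w_B\in Q$ that is mapped to the performance vector of $u_B$. By linear programming duality, there are multipliers $\pi_j(A)\ge0$ with
$$Z^*(r^A)-f_{r^A}(y(w))=\sum_{j=1}^E\pi_j(A)\,\sigma_j(w)\qquad\text{for all }w\in Q.$$
Let $\mathcal A_j=\{A:\pi_j(A)>0\}$ and $\mathcal B_j=\{B:\sigma_j(w_B)>0\}$. By (3), every disjoint pair $(A,B)$ lies in some $\mathcal A_j\times\mathcal B_j$, and no pair with $|A\cap B|=1$ does.

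Draw $A$ by including each element of $\Omega$ independently with probability $1/m$. Since $(1-1/m)^m\ge1/4$,
$$\frac{q^m}4\le\sum_{j=1}^E\ \sum_{B\in\mathcal B_j}\mathbb P(A\in\mathcal A_j,\ A\cap B=\emptyset).\tag{4}$$

Fix $j$, and let $t=\lceil em^2\ln q\rceil\ge 2$. Remove sunflowers of $t$ sets from $\mathcal B_j$ until at most $m!(t-1)^m$ sets remain. Consider a set $B$ in a removed sunflower. If $A\in\mathcal A_j$ and $A\cap B=\emptyset$, then $A$ misses the core, so it cannot meet any petal in exactly one element.

A petal is met in exactly one element with probability at least $\frac1m(1-\frac1m)^{m-1}\ge\frac1{em}$, independently of the other petals. The term of $B$ in (4) is therefore at most $e^{-t/(em)}\le q^{-m}$. Hence the inner sum in (4) is at most
$$1+m!(t-1)^m\le2\,m!\,(em^2\ln q)^m .$$
As $8\,m!\le m^m$ for $m\ge4$, we get
$$E\ge\left(\frac q{em^3\ln q}\right)^m=\left(\frac{q^2}{64e^2J^6\ln^2q}\right)^J .$$
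Finally, $q^2\ge4n/(81J^2)$, $\ln q\le\frac12\ln n$, and $324e^2<2400$. ■

### B. A Family of Search Problems

Our sites resemble the boxes of Weitzman [17]. Each starts in an observed *signal* state. On its first visit it moves to an absorbing state, whose law depends on the signal. Fix
$$g=1-\frac\alpha4,\qquad h=1-\frac\alpha2,\qquad p=\frac{\alpha(1-\alpha)^2}8 .$$

The absorbing states of each site are the *levels* $0,1,\dots,K$. Site $N$ has one more absorbing state, $\star$. From signal $x_i$, a site $i<N$ moves to a level $L_i$ with
$$\mathbb P(L_i<\ell)=F_{i\ell}(x_i),\qquad \ell=1,\dots,K.$$
Site $N$ moves to $\star$ with probability $1-p$. Otherwise it moves to a level $L_N$ drawn according to $F_{N\ell}(x_N)$. The functions $F_{i\ell}$ will be chosen later, subject to
$$1-p\le F_{i1}\le\dots\le F_{iK}\le1.\tag{5}$$

In this subsection the costs are unit costs. The rewards depend on parameters
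$$1-\tfrac{3\alpha}4\le b\le g,\qquad 0=v_0\le v_1\le\dots\le v_K\le\tfrac\alpha4,\tag{6}$$
as shown in Table I. They are admissible. We call $2,\dots,N-1$ the *middle sites*; there are none if $N=2$.

TABLE I. REWARDS

| State | Site 1 | Middle site | Site $N$ |
|---|---|---|---|
| any signal | $b$ | $1+g$ | $1+h$ |
| level $0$ | $0$ | $0$ | $0$ |
| level $\ell\ge1$ | $(1-\alpha)(1+v_\ell)$ | $(1-\alpha)(1+v_\ell)$ | $(1-\alpha)v_\ell$ |
| $\star$ | – | – | $h$ |

A site is *open* once it is in an absorbing state, and *closed* before. In particular, site 1 is initially closed, although the server starts there.

The *tour* is the following policy. Visit the closed middle sites in increasing order, and then site $N$. If site $N$ moves to $\star$, stay there. Otherwise go to the open site of highest level, with ties broken in favor of the largest site number, and stay there forever. The tour does not depend on the parameters (6).

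*Lemma 2:* From any state in which site $N$ is closed and the server is at an open site, the tour is optimal. From an initial state, it is optimal among the policies that leave site 1 immediately.

*Proof:* We start with the end of the tour. Suppose that sites $2,\dots,N$ are open and the server is at site $N$. If site $N$ is in state $\star$, no available net reward exceeds $h$, so staying is optimal.

Otherwise let $v^*$ be the largest value of $v_{L_i}$ over the open sites. The tour earns $v^*$. We show that no policy earns more.

Suppose first that site 1 is open. The server's current site pays at most $(1-\alpha)v^*$ per period, and every site pays at most $(1-\alpha)(1+v^*)$. A policy that first switches after $t\le\infty$ periods thus earns at most
$$(1-\alpha^t)v^*+\alpha^t\big(-1+(1+v^*)\big)=v^*.\tag{7}$$
The same bound holds if the server starts from any site at level 0.

Suppose next that site 1 is closed. Opening it gives level 0 with probability at least $1-p$, and (7) then applies. In the other case the continuation is worth at most 2. Moving to site 1 and continuing optimally is therefore worth at most
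$$b-1+\alpha(v^*+2p)\le v^*,$$
since $b-1\le-\alpha/4$ and $2p\le\alpha/4$. We may regard this move as a terminal action with payoff at most $v^*$. The first switch is then either this action, or a move that costs 1 and yields at most $1+v^*$ in total. The bound $v^*$ follows again.

Now suppose that site $N$ and exactly $j$ middle sites are closed. Under the hypotheses of the lemma, every opening of a site incurs a switching cost. The net reward of a period is thus:

- equal to $g$, when a middle site is opened;
- at most $h$, at site $N$;
- at most $h-\alpha/4$, in all other cases.

No policy earns more than
$$U_j=\frac{(1-\alpha^j)g+\alpha^jh}{1-\alpha},$$
and the tour earns at least $U_j-p/(1-\alpha)=U_j-\alpha(1-\alpha)/8$.

If $j\ge1$, a first action that opens no middle site leads to a total of at most
$$h+\alpha U_j=U_j-(1-\alpha^j)(g-h)\le U_j-\alpha(1-\alpha)/4 .$$
If $j=0$, a first action other than visiting site $N$ leads to at most $h-\alpha/4+\alpha U_0=U_0-\alpha/4$. Both are worse than the tour.

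An optimal policy therefore opens the middle sites one after another, and then site $N$. The order of the middle sites affects neither the rewards nor the law of the state reached. From that state, the first part of the proof applies. ■

We now compute the values. Put $d_\ell=v_\ell-v_{\ell-1}$, $\kappa=\alpha^{N-1}p$, and $V_0=U_{N-2}-\kappa h/(1-\alpha)$. The number $(1-\alpha)V_0$ is a weighted average of $g$, $h$ and $(1-p)h$, with positive weights on the last two. Hence
$$1-\tfrac{3\alpha}4<(1-\alpha)V_0<g.\tag{8}$$
We have $\max_iv_{L_i}=\sum_\ell d_\ell1_{\{\max_iL_i\ge\ell\}}$. Given the signals $x=(x_1,\dots,x_N)$, starting the tour immediately thus earns
$$V(x)=V_0+\kappa\sum_{\ell=1}^Kd_\ell\Big(1-\prod_{i=2}^NF_{i\ell}(x_i)\Big).\tag{9}$$

The *delayed tour* first works at site 1 for one period and then follows the tour. It earns $b+\alpha V^+(x)$, where $V^+$ is given by (9) with the product taken over all $N$ sites. By Lemma 2, the better of these two policies is optimal. The advantage of the delayed tour is
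$$\Delta(x)=b-(1-\alpha)(V_0+\kappa v_K)+\kappa\sum_{\ell=1}^Kd_\ell\,\big(1-\alpha F_{1\ell}(x_1)\big)\prod_{i=2}^NF_{i\ell}(x_i).\tag{10}$$

### C. Choice of the Transition Probabilities

It remains to make the products in (9) and (10) add up to the matrix of Lemma 1. Let $I\subseteq[N]$ be a set of $J\ge2$ sites that carry signals, and take $n$ and $q$ as in Lemma 1. The signal of site $i\in I$ is a uniformly distributed pair $x_i=(x_{i1},x_{i2})\in[q]^2$. Define
$$\Omega=I\times\{1,2\}\times[q],\qquad B(x)=\{(i,j,x_{ij}):i\in I,\ j=1,2\}.$$
The sets $B(x)$ are $q^{2J}$ distinct sets of size $2J$. Write $M(A,x)=(|A\cap B(x)|-1)^2$.

Take $K=2|\Omega|^2=8J^2q^2$. Each site then has at most $q^2+K+2\le9J^2q^2\le n$ states. Divide the levels $1,\dots,K$ among the ordered pairs $(\omega,\omega')\in\Omega^2$, two levels to each pair.

For each pair we can write
$$1_{\{\omega,\omega'\in B(x)\}}=\psi(x_i)\,\psi'(x_j)$$
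with distinct $i,j\in I$ and $\{0,1\}$-valued functions $\psi,\psi'$. If $\omega$ and $\omega'$ belong to the same site, we take $\psi'\equiv1$. Let $\zeta=-1$ if $\omega=\omega'$, and $\zeta=1$ otherwise. For the two levels $\ell$ of the pair, set respectively
$$(\phi_{i\ell},\phi_{j\ell})=(\psi,\zeta\psi')\qquad\text{and}\qquad(\phi_{i\ell},\phi_{j\ell})=(-\psi,-\zeta\psi').$$
Set $\phi_{i'\ell}=0$ for all other sites $i'$.

Let $\delta=p/(2K)$, $\gamma=\alpha\delta$ and $\bar F_\ell=1-p+(2\ell-1)\delta$. Define the functions $F_{i\ell}$, $i\in I$, by
$$F_{i\ell}=\bar F_\ell\,(1+\gamma\phi_{i\ell})\quad(i\ge2),\qquad 1-\alpha F_{1\ell}=(1-\alpha\bar F_\ell)(1+\gamma\phi_{1\ell}).\tag{11}$$
In both cases $|F_{i\ell}-\bar F_\ell|\le\delta$, so (5) holds.

Put $\Pi_\ell(x)=\prod_{i\in I}(1+\gamma\phi_{i\ell}(x_i))$. Over the two levels of a pair, these products sum to $2+2\gamma^2\zeta\,1_{\{\omega,\omega'\in B(x)\}}$. Let $\mathcal L(A)$ be the set of the $2|A|^2$ levels whose pair lies in $A\times A$. If $z=|A\cap B(x)|$, the signed indicators of these pairs sum to $z(z-1)-z=(z-1)^2-1$. We obtain
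$$\sum_{\ell\in\mathcal L(A)}\Pi_\ell(x)=2|A|^2-2\gamma^2+2\gamma^2M(A,x).\tag{12}$$
The transition probabilities do not depend on $A$.

### D. Exact Formulations with Equal Switching Costs

*Theorem 1:* Let $\alpha\in(0,1)$, $N\ge2$ and $n\ge36N^2$. There is a system with $N$ sites, at most $n$ states per site and unit costs, such that every relaxation that is exact for all admissible rewards has size at least $\Lambda(N,n)$.

*Proof:* Use the system above with $I=[N]$. By (11), the product multiplying $d_\ell$ in (10) equals $C_\ell\Pi_\ell(x)$, where $C_\ell=(1-\alpha\bar F_\ell)\bar F_\ell^{N-1}>0$.

Given $A\subseteq\Omega$ and $\eta>0$, let $d_\ell=\eta/C_\ell$ for $\ell\in\mathcal L(A)$, and $d_\ell=0$ otherwise. Let
$$b=(1-\alpha)(V_0+\kappa v_K)-2\kappa\eta\,(|A|^2-\gamma^2).$$
As $\eta\to0$, we have $v_K\to0$ and $b\to(1-\alpha)V_0$. By (8), we can fix $\eta$ so that (6) holds for every $A$. This defines admissible rewards $r^A$. Equations (10) and (12) give
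$$\Delta(x)=2\kappa\eta\gamma^2M(A,x)\ge0 .$$
The delayed tour is thus optimal for every $A$ and every $x$.

Let $u_{B(x)}$ start the tour immediately if the signal vector is $x$, and follow the delayed tour otherwise. This policy does not depend on $A$, and
$$Z^*(r^A)-R(r^A,u_{B(x)})=q^{-2N}\cdot2\kappa\eta\gamma^2M(A,x).$$
Lemma 1 applies with $J=N$. ■

For fixed $N$, the worst-case size of the smallest exact program therefore lies between a constant times $n^N/\ln^{2N}n$ and $N^2n^N$. The bound is also strong when $N$ grows. For every $\varepsilon>0$ there is a constant $C$ such that $\Lambda(N,n)\ge n^{(1-\varepsilon)N}$ whenever $n\ge N^C$. In particular, exact relaxations of size polynomial in $N$ and $n$ do not exist.

Note that one simple policy is optimal for all the rewards used in the proof. A small linear program is unable to certify this fact.

### E. Performance Bounds with One Remote Site

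Theorem 1 concerns exactness, and leaves open the possibility that a small program has a small error. When the costs are distances, this possibility disappears for the relative error.

*Theorem 2:* Let $\alpha\in(0,1)$, $N\ge3$ and $n\ge36(N-1)^2$. There is a system with $N$ sites that has the following properties.

1. Site 1 has one state, and the other sites have at most $n$ states.
2. The costs form a metric: they equal some $D>1$ between site 1 and any other site, and 1 between distinct other sites.
3. For every relaxation $Q$ of size less than $\Lambda(N-1,n)$, the ratio $Z_Q(r)/Z^*(r)$ is unbounded over the admissible rewards with $Z^*(r)>0$.

*Proof:* Use the construction with $I=\{2,\dots,N\}$, and let site 1 be permanently at level 0. With unit costs, Lemma 2 shows that the optimal value given $x$ is $V(x)$. It is attained by the tour, which never returns to site 1.

For $A\subseteq\Omega$, put
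$$\mu_A=\sum_{\ell\in\mathcal L(A)}\bar F_\ell^{\,1-N}-2|A|^2+2\gamma^2\ \ge\ 2\gamma^2 .$$
Let $d_\ell=\theta\bar F_\ell^{\,1-N}/\mu_A$ on $\mathcal L(A)$, and $d_\ell=0$ elsewhere. Here $\theta>0$ is independent of $A$, and small enough that $v_K\le\alpha/4$ for all $A$. This defines $r^A$. By (9), (11) and (12),
$$V(x)=V_0+\kappa\theta-\frac{2\kappa\theta\gamma^2}{\mu_A}M(A,x).$$

Now raise the costs to and from site 1 to $D=1+V_0+\kappa\theta$. A policy that first leaves site 1 at period $t$ earns at most $\alpha^t(V(x)-D+1)\le0$. Staying forever earns 0, so $Z^*(r^A)=0$. The tour earns exactly $V(x)-D+1$.

Let $u_{B(x)}$ follow the tour if the signal vector is $x$, and stay at site 1 otherwise. Then (3) holds. By Lemma 1, a relaxation of size less than $\Lambda(N-1,n)$ contains a point $w$ with $f_{r^A}(y(w))>0$ for some $A$.

Change the reward of site 1 in $r^A$ from 0 to a small $\varepsilon>0$. The optimal value becomes $\varepsilon/(1-\alpha)$. The objective at $w$ tends to a positive limit as $\varepsilon\to0$, so the ratio is unbounded. ■

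The exact formulation of this system has size at most $N^2n^{N-1}$. For fixed $N$, a finite ratio thus costs as much as exactness, up to a polylogarithmic factor.

## IV. Performance Bounds from Higher-Order Marginals

For the particular relaxations suggested in [1], we can estimate the error even with equal costs. The examples have deterministic transitions and at most two states per site.

*Theorem 3:* Let $\alpha\in(0,1)$, and consider nonnegative rewards.

1. With unit costs, $Z^k\le(N/k)Z^*$ for every instance and every $1\le k\le N$.
2. For $1\le k\le N-3$, there is an instance with unit costs for which
$$\frac{Z^k}{Z^*}\ge1+\frac{\alpha^2(1-\alpha)}4\cdot\frac{N-k-2}N .$$
3. For $1\le k\le N-3$, the ratio $Z^k/Z^*$ is unbounded over the instances with $Z^*>0$ and symmetric costs $c_{sa}\in\{1,2\}$, $s\ne a$.

*Proof:* For part 1, take an optimal solution of the relaxation and a set $T$ of $k$ sites. Then $\rho^T$ is the occupation measure of a policy that observes only $(x_T,s)$. Simulate this policy, and execute its visits to sites in $T$. When it visits a site outside $T$, skip that step with probability $\alpha$. With probability $1-\alpha$, end the simulation and keep the server in place forever, which earns a nonnegative amount.

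A simulated visit to $T$ at period $t$, preceded by $j$ visits outside $T$, is executed with probability $\alpha^j$ at period $t-j$. Its expected discount is thus $\alpha^t$. If the simulated visit pays no switching cost, neither does the executed one. Hence $Z^*\ge\sum_{i\in T}R_i$. Averaging over $T$ proves part 1.

For parts 2 and 3, let $H_X=1+\alpha+\dots+\alpha^{X-1}$, with $H_0=0$, and let $c=H_2$. Site 1 pays a constant reward $b$. Each of the $J=N-1$ other sites independently holds a job with probability $p$, now a free parameter. A job pays $1+c$ once, and an empty site pays 0. Switching costs $D$ to or from site 1, and $c$ otherwise. We take
$$D\in\{c,2c\},\qquad b=(1-\alpha)(2c-D).$$
Dividing all rewards and costs by $c$ gives the costs in the statement.

With $X$ jobs left, we claim that the optimal value is $H_X$ at an empty site, and
$$W_X=H_{\max(X,2)}-(D-c)$$
at site 1. Note that $b/(1-\alpha)\le W_X\le b/(1-\alpha)+H_X$. We check Bellman's equation.

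- From an empty site, taking a job gives $1+\alpha H_{X-1}=H_X$. Visiting an empty site gives at most $\alpha H_X$, and staying attains $H_0$ when $X=0$. Going to site 1 gives $b-D+\alpha W_X\le2c-2D+\alpha H_X\le H_X$.
- From site 1, staying gives $b+\alpha W_X\le W_X$, with equality for $X\le2$. Leaving gives at most $H_X-(D-c)\le W_X$, with equality if $X\ge2$ and a job is taken.

The following policy is therefore optimal. If there is at most one job initially, stay at site 1. Otherwise take all the jobs in uniformly random order, and stay at the last site. Let $\rho^*$ be its occupation measure. We identify the state of the sites with the set of remaining jobs. Each set of two jobs has initial probability $\xi=p^2(1-p)^{J-2}$.

For $a\ge2$, consider two trajectories that start at site 1 with job set $\{a\}$. The first stays at site 1, and the second moves to $a$ and stays there. Let $\tau_a^+$ and $\tau_a^-$ be their occupation measures, and define the signed measure
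$$\rho=\rho^*+\eta\sum_{a=2}^N(\tau_a^+-\tau_a^-),\qquad\eta=\frac{\alpha(J-k-1)\,\xi}2 .$$
The two trajectories have the same initial state, so the marginals of $\rho$ satisfy (1). They are also consistent with each other.

We show that they are nonnegative for $|T|\le k$. The measure $\tau_a^-$ has mass $\alpha/(1-\alpha)$ at $(\emptyset,a,a)$, mass 1 at $(\{a\},1,a)$, and no other mass. For the first point,
$$\rho^*(\emptyset,a,a)\ge(J-1)\,\frac\xi2\,\frac{\alpha^2}{1-\alpha}\ge\frac{\eta\alpha}{1-\alpha}.$$
For the second, there are at least $J-k-1$ sites $j\notin T\cup\{1,a\}$. For each of them, $\rho^*$ has mass $\xi/2$ at $(\{a,j\},1,a)$, and this point has the same projection on $T$ as $(\{a\},1,a)$. These masses total at least $\eta$. So the marginals of $\rho$ are feasible at order $k$.

The reward of $\tau_a^+$ exceeds that of $\tau_a^-$ by $H_2-H_1=\alpha$. It follows that
$$Z^k-Z^*\ge\frac{\alpha^2}2\,J\,(N-k-2)\,p^2(1-p)^{J-2}.\tag{13}$$

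For part 2, take $D=c$ and $p=2/J$. Then $(1-p)^{J-2}\ge e^{-2}>1/8$ and $0<Z^*\le1/(1-\alpha)$, so (13) gives the claim.

For part 3, take $D=2c$. Then $Z^*=\mathbb E\max(H_X-H_2,0)$ is positive and is $O(p^3)$ as $p\to0$. The right-hand side of (13) is of order $p^2$. ■

For fixed $\alpha$ and $N/2\le k\le N-3$, parts 1 and 2 match up to a constant factor. The worst relative error with unit costs is then $\Theta(1-k/N)$.

## V. Conclusions

Among linear programs whose constraints do not depend on the rewards, the exact formulation of [1] has the smallest possible worst-case size, up to a polylogarithmic factor for each fixed number of sites. This holds with equal switching costs, deteriorating rewards, and sites that change state only once. With one remote site, nearly the same size is needed for any finite performance ratio.

Two questions remain. Our examples use independent random initial states, as the model of [1] allows, and we have not treated fully deterministic systems. For equal switching costs, we have bounded the error of the marginal relaxations, but we do not know the smallest size of a general relaxation that is accurate within a factor $1+\varepsilon$.
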